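# The range of constants in the iterated and triple logarithm laws for regenerative maxima

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marynych and Matsak [Mod. Stoch. Theory Appl. 7 (2020), 61–78] proved laws of the iterated and triple logarithms for the running maximum of a regenerative process. They assumed a regularity condition on the cycle maximum and a finite mean for the cycle length $T$. We keep the first assumption, let $T$ have any law on $(0,\infty)$, and normalize by means of $U(t)=t/\mathbf E\min(T,t)$. For given laws of the cycle length and the cycle maximum, the pairs of constants that occur in the two laws fill an explicit rectangle. In particular, the triple logarithm law holds for every process with these marginals if and only if $\mathbf E[W/(\log\log W)^c;\,W>e^e]<\infty$ for all $c>1$, where $W=U(T)$. The iterated logarithm law needs strictly less. Applications include a queue whose interarrival times have infinite mean and a null recurrent birth and death process.

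## 1 Introduction and main results

Extremes of regenerative processes describe how long a queue, or how large a population, can become over a long period; see the survey [4]. Their almost sure (a.s.) fluctuations are asymmetric. On the natural scale, the running maximum exceeds its typical value by as much as $\log\log t$, but falls short of it by only $\log\log\log t$. Glasserman and Kou [12, Proposition 3.2] found this for exponential tails, and Marynych and Matsak [16] proved it for a much wider class. The underlying theory for independent identically distributed (i.i.d.) variables is in [1, 15, 18]. For later work on discrete distributions, see [2, 17].

The proof in [16] counts cycles by the strong law of large numbers. It therefore needs a finite mean cycle length, and the dependence between the length and the height of a cycle plays no role in it. When the mean is infinite this dependence matters, as is known from the weak limit theorems in [3, 5, 13]. Almost sure bounds are available for some null recurrent processes [14, Theorem 2.6] and some dynamical systems with infinite invariant measure [11]. To our knowledge, they do not identify the constants in the two laws. Here we determine exactly how far the finite mean assumption can be relaxed, and which constants occur beyond that point.

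Let $(T_k,\xi_k(\cdot))_{k\in\mathbb N}$ be independent copies of a cycle $(T,\xi(\cdot))$ with $0<T<\infty$. Put $S_0=0$, $S_k=T_1+\dots+T_k$ and
$$
X(t)=\xi_k(t-S_{k-1})\quad (S_{k-1}\le t<S_k),\qquad \bar X(t)=\sup_{0\le s<t}X(s).
$$
All suprema are assumed measurable. Denote by $G$ the distribution function of $T$, and by $F$ that of the cycle maximum $Y=\sup_{0\le s<T}\xi(s)$. Let $\mathcal X(G,F)$ be the class of all regenerative processes with these two marginals.

The following is the assumption on $F$ made in [16, Theorem 1].

**Definition 1.** We call $F$ *admissible* if, for large $x$,
$$
-\log(1-F(x))=R_0(x)+R_1(x),\tag{1}
$$
where $R_1$ is bounded, $R_0$ tends to infinity and has a positive derivative $r_0$, and $(R_0^{-1})'$ is regularly varying at infinity.

Lattice laws satisfying (1) at the integers are admissible if $r_0$ is bounded. We do not treat lattice laws with unbounded $r_0$.

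Write $x\wedge y=\min(x,y)$, $L_2(u)=\log\log\max(u,e^e)$ and $L_3=\log L_2$. Put
$$
m(t)=\mathbf E(T\wedge t),\qquad U(t)=\frac{t}{m(t)},\qquad W=U(T),\tag{2}
$$
with $U(0)=1$. By Erickson's inequality [8], $U(t)$ is within a factor of two of the expected number of cycles started before $t$. Define
$$
A(t)=R_0^{-1}(\log U(t)),\qquad \Delta(t)=r_0(A(t))\,(\bar X(t)-A(t)),
$$
$$
b(X)=\limsup_{t\to\infty}\frac{\Delta(t)}{L_2(U(t))},\qquad
\ell(X)=-\liminf_{t\to\infty}\frac{\Delta(t)}{L_3(U(t))}.\tag{3}
$$
Permuting the first $n$ cycles does not change $\bar X(t)$ for $t\ge S_n$. By the Hewitt–Savage zero–one law, $b(X)$ and $\ell(X)$ are therefore a.s. constant. If $\mathbf ET<\infty$, then $U(t)\sim t/\mathbf ET$, and Theorem 1 of [16] says that $b(X)=\ell(X)=1$.

Let $V$ be the inverse of $U$, defined on $(1,\infty)$. For $j\ge3$ and $c>0$ put
$$
\varepsilon_j=e^j\,\mathbf P(W>e^j),\qquad
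\Lambda_j(c)=\frac{V(e^j(\log j)^c)}{V(e^j)},\qquad
f_c(w)=\frac{w}{L_2(w)^c}.
$$
Our answer involves three indices, which depend on $G$ alone:
$$
\begin{aligned}
\beta&=\inf\Big\{c>0:\ \sum_j (j^{-c}-\varepsilon_j)^+<\infty\Big\},\\
\lambda&=\inf\Big\{c>0:\ \sum_j e^{-\Lambda_j(c)}<\infty\Big\},\\
\theta&=\inf\{c>0:\ \mathbf Ef_c(W)<\infty\},
\end{aligned}\tag{4}
$$
where $\inf\emptyset=\infty$. The two series and the expectation are nonincreasing in $c$. The indices are computed for standard tails in Example 1.

**Theorem 1.** *Let $G$ be any distribution on $(0,\infty)$ and let $F$ be admissible. Then*
$$
\{(b(X),\ell(X)):X\in\mathcal X(G,F)\}=[\beta,1]\times[\lambda,\max(1,\theta)].\tag{5}
$$
*The value $\ell(X)=\infty$ is included when $\theta=\infty$. If $T$ and $Y$ are independent, then $b(X)=1$ and $\ell(X)=\max(1,\theta)$.*

**Corollary 1.** *Let $F$ be admissible.*

(i) *We have $\ell(X)=1$ for all $X\in\mathcal X(G,F)$ if and only if $\mathbf E[W/L_2(W)^c]<\infty$ for every $c>1$.*

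(ii) *We have $b(X)=1$ for all $X\in\mathcal X(G,F)$ if and only if $\beta=1$. This condition is strictly weaker than the one in* (i).

(iii) *Suppose that*
$$
\log m(t)=O(L_2(t)^a)\quad\text{for every }a>1.\tag{6}
$$
*Then every $X\in\mathcal X(G,F)$ satisfies*
$$
\limsup_{t\to\infty}\frac{\Delta(t)}{L_2(t)}=1,\qquad
\liminf_{t\to\infty}\frac{\Delta(t)}{L_3(t)}=-1\quad\text{a.s.}
$$
*On the other hand, for every $a>1$ there is a process with cycle maximum law $F$ and $\log m(t)\sim L_2(t)^a$ for which the lower limit equals $-a$.*

Thus Theorem 1 of [16] remains true, with $\mathbf ET$ replaced by $m(t)$, if $\mathbf E[T/\log^p(e+T)]<\infty$ for some $p>0$, however large.

For i.i.d. maxima, the Robbins–Siegmund criterion [15, 18] locates the lower envelope up to an additive $o(1)$. Our second theorem gives the exact condition for this sharper law.

**Theorem 2.** *Let $F$ be admissible with $R_1(x)\to0$ as $x\to\infty$. If $\mathbf E[W/L_2(W)]<\infty$, then every $X\in\mathcal X(G,F)$ satisfies*
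$$
\liminf_{t\to\infty}\big(R_0(\bar X(t))-\log U(t)+L_3(U(t))\big)=0\quad\text{a.s.}\tag{7}
$$
*If $\mathbf E[W/L_2(W)]=\infty$, this lower limit equals $-\infty$ whenever $T$ and $Y$ are independent.*

**Remark 1.** The failures above are not caused by a poor centering. By Lemma 5, $R_0(\bar X(t))-\log U(t)$ is bounded in probability as $t\to\infty$ for every process in the class. Any centering of $R_0(\bar X(t))$ that is correct in probability up to $o(L_3(U(t)))$ therefore gives the same constants.

Low values of the maximum have two sources. One is a long run of low cycles, as in the i.i.d. theory. The other is a single low cycle of exceptional length, in the spirit of Feller's theorem on sums with infinite mean [9]. To show that the two effects do not reinforce each other beyond $\max(1,\theta)$, we apply the truncation idea of Fuk and Nagaev [10] to the sum of cycle lengths up to the first high cycle.

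Section 2 contains the auxiliary estimates. The theorems and Corollary 1 are proved in Section 3, and Section 4 gives examples.

## 2 Preliminaries

The letter $C$ denotes positive constants that may change from line to line. We write $g\asymp h$ if $g/h$ is bounded away from zero and infinity. Put $s_j=V(e^j)$, so that $\{W>e^j\}=\{T>s_j\}$.

**Lemma 1.** *The function $U$ is continuous, nondecreasing from $1$ to $\infty$, and strictly increasing where it exceeds $1$. For $t>0$, $u>1$ and $y\ge1$,*
$$
U(yt)\le yU(t),\qquad V(yu)\ge yV(u),\qquad \frac Tt\wedge1\le\frac W{U(t)}\wedge1,\tag{8}
$$
$$
\mathbf P(S_n>t)\le \frac n{U(t)},\qquad \sum_{k\ge0}\mathbf P(S_k<t)\le2U(t),\tag{9}
$$
$$
\frac1{U(ys_j)}\le e^{-j}\Big(\frac1y+\varepsilon_j\Big).\tag{10}
$$

*Proof.* The first assertions follow from $1/U(t)=\mathbf E(T/t\wedge1)$. The first inequality in (8) holds because $m$ is nondecreasing, and it implies the other two.

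For (9), first apply Markov's inequality to $\sum_{k\le n}(T_k/t\wedge1)$. Next, stop this sum at the first $n$ with $S_n\ge t$. The stopped sum is at most $2$, so Wald's identity gives the second bound, which is Erickson's.

For (10), take expectations in
$$
\frac T{ys_j}\wedge1\le \frac1y\Big(\frac T{s_j}\wedge1\Big)+\mathbf 1\{T>s_j\}.\qquad\square
$$

For $k\ge0$ put
$$
I_k=\{w\ge1:2^k\le L_2(w)<2^{k+1}\},\qquad M_k=\mathbf E[W;W\in I_k]<\infty.
$$

**Lemma 2.**

(i) *$\mathbf Ef_c(W)<\infty$ if and only if $\sum_j\varepsilon_j(\log j)^{-c}<\infty$.*

(ii) *Always $\beta\le1$ and $\lambda\le1$. If $\theta<\infty$, then $\beta=1$. If $\beta>0$, then $\lambda=1$.*

(iii) *Condition (6) implies $\log U(t)\sim\log t$ and $\theta\le1$.*

*Proof.* (i) The series equals $\mathbf E\sum_jf_c(e^j)\mathbf 1\{e^j<W\}$. For large $W$, the inner sum is of the order $f_c(W)$.

(ii) The bound $\beta\le1$ is clear. By (8), $\Lambda_j(c)\ge(\log j)^c$, so $\lambda\le1$.

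Let $\theta<\infty$ and $0<c<1$. By (i), $\sum_j\varepsilon_jj^{c-1}<\infty$. Hence
$$
\sum_j(j^{-c}-\varepsilon_j)^+\ge\sum_jj^{c-1}(j^{-c}-\varepsilon_j)=\infty,
$$
and $\beta=1$.

Finally, let $0<a<\beta$ and $\mathcal J=\{j:\varepsilon_j<j^{-a}\}$, so that $\sum_{j\in\mathcal J}j^{-a}=\infty$. For $0<c<1$, inequality (10) with $y=2(\log j)^c$ gives
$$
\Lambda_j(c)\le2(\log j)^c\le a\log j
$$
for large $j\in\mathcal J$. Thus $\sum_je^{-\Lambda_j(c)}=\infty$, and $\lambda=1$.

(iii) The first claim is immediate. Put $\mu(t)=\mathbf E[T;T\le t]\le m(t)$ and fix $t_0$ with $\mu(t_0)>0$. Then
$$
\mathbf E[W;t_0<T\le t]\le\int_{(t_0,t]}\frac{d\mu(s)}{\mu(s)}\le\log\frac{m(t)}{\mu(t_0)}.
$$
Hence $M_k=O(2^{ka})$ for every $a>1$. It follows that $\mathbf Ef_c(W)\le\sum_k2^{-kc}M_k<\infty$ for every $c>1$. $\square$

Only large arguments of $R_0$ matter, so we may take $R_0$ to be an increasing homeomorphism of $\mathbb R$. After replacing $X$ by $R_0(X)$, the tail $p(x)=\mathbf P(Y>x)$ satisfies
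$$
C_0^{-1}e^{-x}\le p(x)\le C_0e^{-x},\qquad x\ge0,\tag{11}
$$
for some $C_0\ge1$. If $R_1\to0$, then also $e^xp(x)\to1$. We call a process satisfying (11) *standard*. For the rest of this section $X$ is standard.

Let $Y_k$ and $W_k$ be the values of $Y$ and $W$ in the $k$-th cycle, and put
$$
Z_n=\max_{k\le n}Y_k=\bar X(S_n),\qquad \nu(x)=\min\{k:Y_k>x\},\qquad D(t)=\bar X(t)-\log U(t).
$$
Denote by $\mathcal G_n$ the $\sigma$-field generated by the first $n$ cycles.

The next lemma allows any dependence between the summands and the stopping rule.

**Lemma 3.** *Let $Q$ be a bounded nonnegative function of a cycle, with value $Q_k$ on the $k$-th cycle. Put $p=p(x)$ and $\Sigma=\sum_{k\le\nu(x)}Q_k$.*

(i) *$\mathbf E\Sigma=\mathbf EQ/p$ and $\mathbf E\Sigma^2\le\mathbf EQ^2/p+2(\mathbf EQ/p)^2$.*

(ii) *If $Q\le\delta$ and $\mathbf EQ\le(1-\delta)p$ for some $\delta\in(0,1)$, then $\mathbf Ee^{\Sigma}\le3\delta^{-2}$.*

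*Proof.* (i) Wald's identity gives $\mathbf E\Sigma$ and the diagonal part of $\mathbf E\Sigma^2$. For $i<k$,
$$
\mathbf E[Q_iQ_k;\nu(x)\ge k]\le(1-p)^{k-2}(\mathbf EQ)^2.
$$
It remains to use $\sum_{k\ge2}(k-1)(1-p)^{k-2}=p^{-2}$.

(ii) Since $e^v\le1+(1+\delta)v$ on $[0,\delta]$,
$$
\mathbf E[e^Q;Y\le x]\le1-p+(1+\delta)\mathbf EQ\le1-\delta^2p.
$$
Summing over the values of $\nu(x)$ gives
$$
\mathbf Ee^\Sigma=\frac{\mathbf E[e^Q;Y>x]}{1-\mathbf E[e^Q;Y\le x]}\le\frac{ep}{\delta^2p}.\qquad\square
$$

We use the following form of the second Borel–Cantelli lemma.

**Lemma 4.** *Let $(\mathcal F_n)$ be a filtration, $E_n\in\mathcal F_n$ and $H_n\in\mathcal F_{n-1}$. Suppose that $\mathbf P(E_n\mid\mathcal F_{n-1})=\pi_n\mathbf 1_{H_n}$ for constants $\pi_n\ge0$ with $\sum_n\pi_n=\infty$, and that $\liminf_n\mathbf P(H_n)>0$. Then, with positive probability, infinitely many $E_n$ occur.*

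*Proof.* The ratios $\sum_{n\le N}\pi_n\mathbf 1_{H_n}/\sum_{n\le N}\pi_n$ lie in $[0,1]$, and their means are eventually bounded away from zero. By the reverse Fatou lemma, their upper limit is positive with positive probability. On that event $\sum_n\mathbf P(E_n\mid\mathcal F_{n-1})=\infty$. Lévy's conditional Borel–Cantelli lemma completes the proof. $\square$

Put $Y(t)=\sup_{0\le s<t\wedge T}\xi(s)$. The event $\{S_{k-1}<t\}$ is independent of the $k$-th cycle, so (9) yields
$$
\mathbf P(\bar X(t)>x)\le2U(t)\,\mathbf P(Y(t)>x).\tag{12}
$$

**Lemma 5.** *For $0\le y\le\log U(t)$,*
$$
\mathbf P(|D(t)|>y)\le3C_0e^{-y}.
$$
*The constants (3) of the original process are nonnegative, and they are unchanged if $\Delta$ is replaced by the function $D$ of the associated standard process.*

*Proof.* By (11) and (12), $\mathbf P(D(t)>y)\le2C_0e^{-y}$. Let $x=\log U(t)-y$. If $\bar X(t)\le x$, then $S_{\nu(x)}>t$, so $\sum_{k\le\nu(x)}(T_k/t\wedge1)\ge1$. By Lemma 3(i), this has probability at most $1/(p(x)U(t))\le C_0e^{-y}$.

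The Borel–Cantelli lemma now gives $|D(s_j)|\le2\log j$ for large $j$. By monotonicity of $\bar X$ and $U$, we get $D(t)=o(\log U(t))$ a.s. By the mean value theorem, for some $\vartheta_t\in[0,1]$,
$$
\Delta(t)=D(t)\,\frac{(R_0^{-1})'(\log U(t)+\vartheta_tD(t))}{(R_0^{-1})'(\log U(t))}=D(t)(1+o(1))\quad\text{a.s.}
$$
The last step is the uniform convergence theorem for regularly varying functions [6]; this linearization is the one used in [16].

Finally, $D(t)/L_3(U(t))\to0$ in probability, hence a.s. along a sequence. So both constants are nonnegative. $\square$

We next consider upward fluctuations.

**Lemma 6.** *Let $c>0$.*

(i) *If $\sum_je^j\,\mathbf P(Y(s_{j-1})>j+c\log j)<\infty$, then $b(X)\le c$.*

(ii) *If $\sum_je^j\,\mathbf P(Y>j+c\log j,\ W\le e^j)=\infty$, then $b(X)\ge c$.*

*Proof.* (i) By (12) and the Borel–Cantelli lemma, $\bar X(s_{j-1})\le j+c\log j$ for large $j$. Then $D(t)\le2+c\log j$ for $s_{j-2}<t\le s_{j-1}$.

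(ii) For large $n$ put $j=\lceil\log n\rceil$ and
$$
H_n=\{S_{n-1}\le s_{j+1}\},\qquad E_n=H_n\cap\{Y_n>j+c\log j,\ W_n\le e^j\}.
$$
By (9), $\mathbf P(H_n)\ge1-e^{-1}$. The number of $n$ corresponding to a given $j$ is of the order $e^j$, so Lemma 4 applies with the filtration $(\mathcal G_n)$.

On $E_n$ we have $S_n\le2s_{j+1}$. Since $e^{j+1}\le U(2s_{j+1})\le2e^{j+1}$, it follows that $D(2s_{j+1})\ge c\log j-2$. Thus $b(X)\ge c$ with positive probability, and $b(X)$ is constant. $\square$

For downward fluctuations, fix $c,K,a>0$ and $q>1$. For large $j$ put
$$
v_j=q^j,\quad u_j=Kv_jL_2(v_j)^c,\quad t_j=V(u_j),\quad p_j=p(\log v_j),\quad \nu_j=\nu(\log v_j).\tag{13}
$$
If $\bar X(t_j)>\log v_j$, then $D(t)>\log(v_j/u_{j+1})$ for $t_j\le t<t_{j+1}$. Consequently,
$$
\bar X(t_j)>\log v_j\ \text{ for all large }j
\quad\Longrightarrow\quad
\liminf_{t\to\infty}\big(D(t)+cL_3(U(t))\big)\ge-\log(Kq).\tag{14}
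$$
We treat short and long cycles separately. For $x_0\in(-\infty,\infty]$ set
$$
\begin{aligned}
\Sigma_j'&=\sum_{k\le\nu_j}\Big(\frac{T_k}{t_j}\wedge1\Big)\mathbf 1\{W_k\le av_j\},\\
\Sigma_j''(x_0)&=\sum_{k\le\nu_j}\Big(\frac{T_k}{t_j}\wedge1\Big)\mathbf 1\{W_k>av_j,\ Y_k\le x_0\}.
\end{aligned}
$$

**Lemma 7.**

(i) *If $\mathbf E[f_c(W);Y\le x_0]<\infty$, then $\Sigma_j''(x_0)\to0$ a.s.*

(ii) *If $x_0<\infty$ and $\mathbf E[f_c(W);Y\le x_0]=\infty$, then*
$$
\liminf_{t\to\infty}\big(D(t)+cL_3(U(t))\big)=-\infty\quad\text{a.s.}
$$

*Proof.* (i) Let $Q$ be a generic summand of $\Sigma_j''(x_0)$, and put
$$
\omega_j=\mathbf E[(W/u_j\wedge1)^2;\,Y\le x_0].
$$
Take $j$ so large that $av_j\le u_j$. On $\{Q>0\}$ we have $W/u_j\wedge1\ge av_j/u_j$. Together with (8) and the identity $\mathbf E(T/t_j\wedge1)=1/u_j$, this gives
$$
\mathbf EQ^2\le\omega_j,\qquad \mathbf EQ\le\frac{u_j\omega_j}{av_j},\qquad \mathbf EQ\le\frac1{u_j}.
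$$
Multiplying the last two bounds, we obtain $(\mathbf EQ)^2\le\omega_j/(av_j)$. Lemma 3(i) and (11) now give $\mathbf E\Sigma_j''(x_0)^2\le Cv_j\omega_j$.

We claim that
$$
\sum_jv_j(w/u_j\wedge1)^2\le Cf_c(w),\qquad w\ge1.
$$
Let $i$ be the first index with $u_i\ge w$. A term with $j<i$ is at most $v_j$. A term with $j\ge i$ is at most $v_i^2/v_j$, because $u_j/v_j$ is nondecreasing. So the sum is at most $Cv_i$. The ratios $u_{j+1}/u_j$ are bounded, whence $u_i\asymp w$ and $v_i\asymp f_c(w)$. This proves the claim.

Thus $\sum_j\mathbf E\Sigma_j''(x_0)^2\le C\,\mathbf E[f_c(W);Y\le x_0]<\infty$, which proves (i).

(ii) Fix $M>1$ and put
$$
H_n=\{Z_{n-1}\le\log n\},\qquad E_n=H_n\cap\{f_c(W_n)\ge Mn,\ Y_n\le x_0\}.
$$
By (11), $\liminf_n\mathbf P(H_n)\ge e^{-C_0}$. By assumption, $\sum_n\mathbf P(f_c(W)\ge Mn,\,Y\le x_0)=\infty$. So Lemma 4 applies.

The function $f_c$ is eventually increasing, and $U(S_n)\ge W_n$. Hence, on $E_n$ with $n$ large,
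$$
D(S_n)+cL_3(U(S_n))=Z_n-\log f_c(U(S_n))\le-\log M.
$$
The lower limit is a.s. constant by the zero–one law, and $M$ is arbitrary. $\square$

**Lemma 8.** *Let $c\ge1$ and $\mathbf Ef_c(W)<\infty$. Put $\rho=\liminf_{x\to\infty}e^xp(x)$. Then*
$$
\liminf_{t\to\infty}\big(D(t)+cL_3(U(t))\big)\ge\log\rho\quad\text{a.s.}
$$

*Proof.* Take $q>1$ and $K>1/\rho$. Choose $\delta\in(0,1)$ with $(1-\delta)^2K\rho>1$, and let $a=\delta/C_0$. Put
$$
z_j=(1-\delta)p_ju_j,\qquad Q=z_j(T/t_j\wedge1)\mathbf 1\{W\le av_j\}.
$$
By (8) and (11), $Q\le ap_jv_j\le\delta$. Also $\mathbf EQ\le z_j/u_j=(1-\delta)p_j$. Lemma 3(ii) yields
$$
\mathbf P(\Sigma_j'\ge1-\delta)\le3\delta^{-2}\exp\big(-(1-\delta)^2p_ju_j\big).
$$
This is summable, since $p_ju_j\ge(K\rho+o(1))\log j$.

By Lemma 7(i) with $x_0=\infty$, a.s. for large $j$,
$$
\sum_{k\le\nu_j}(T_k/t_j\wedge1)=\Sigma_j'+\Sigma_j''(\infty)<1.
$$
Then $S_{\nu_j}<t_j$, so $\bar X(t_j)>\log v_j$. Apply (14), and let $q\downarrow1$ and $K\downarrow1/\rho$. $\square$

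The last lemma shows that long runs of low cycles occur and take a long time, whatever the dependence between $T$ and $Y$.

**Lemma 9.** *Let $0<\delta<1/2$, $d=\log(C_0/\delta)$, $y_j\to\infty$ and $\tau_j=(1-2\delta)y_js_j$. Suppose that a set $\mathcal J\subset\mathbb N$ satisfies*
$$
\sum_{j\in\mathcal J}\exp\big(-(1+\delta)\,y_je^jp(j+d)\big)=\infty.\tag{15}
$$
*Then a.s. $\bar X(\tau_j)\le j+d$ for infinitely many $j\in\mathcal J$.*

*Proof.* Put $n_j=\lceil y_je^j\rceil$ and $\pi_j=\mathbf P(Z_{n_j}\le j+d,\ S_{n_j}\ge\tau_j)$. Given $Z_{n_j}\le j+d$, the variables $T_k/s_j\wedge1$, $k\le n_j$, are i.i.d. in $[0,1]$. Their mean is at least
$$
\mathbf E[T/s_j\wedge1;\ Y\le j+d]\ge e^{-j}-p(j+d)\ge(1-\delta)e^{-j}.
$$
So their sum has conditional mean at least $(1-\delta)y_j$, and its conditional variance does not exceed its conditional mean. By Chebyshev's inequality,
$$
\mathbf P(S_{n_j}\ge\tau_j\mid Z_{n_j}\le j+d)\to1.
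$$
Hence $\pi_j\sim(1-p(j+d))^{n_j}$, and (15) gives $\sum_{j\in\mathcal J}\pi_j=\infty$.

Choose an integer $M$ with $C_0^2e^{-M}\le1/2$. The last series diverges along some residue class modulo $M$, and we restrict $j$ to large members of that class. Write $N_j=\nu(j+d)$ and $H_j=\{Y_{N_{j-M}}\le j+d\}$. Then
$$
\mathbf P(H_j)=1-\frac{p(j+d)}{p(j+d-M)}\ge\frac12.
$$
For $j\notin\mathcal J$ let $E_j=\emptyset$, and for $j\in\mathcal J$ let
$$
E_j=\{N_j>N_{j-M}+n_j,\ \ S_{N_{j-M}+n_j}-S_{N_{j-M}}\ge\tau_j\}\in\mathcal G_{N_j}.
$$
The cycles after the stopping time $N_{j-M}$ form an independent copy of the original sequence. Thus $\mathbf P(E_j\mid\mathcal G_{N_{j-M}})=\pi_j\mathbf 1_{H_j}$ for $j\in\mathcal J$. On $E_j$ we have $\bar X(\tau_j)\le j+d$. Lemma 4 and the zero–one law finish the proof. $\square$

## 3 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Step 1 shows that all pairs lie in the rectangle. Steps 2–5 construct a process for each of its points.

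**Step 1: bounds for every process.** By Lemma 5 we may assume that $X$ is standard, and both constants are nonnegative.

Since $Y(t)\le Y$, Lemma 6(i) and (11) give $b(X)\le1$. If $0<c<c'<\beta$, then for large $j$,
$$
e^j\,\mathbf P(Y>j+c\log j,\ W\le e^j)\ge(C_0^{-1}j^{-c}-\varepsilon_j)^+\ge(j^{-c'}-\varepsilon_j)^+.
$$
The right-hand side is not summable, so Lemma 6(ii) gives $b(X)\ge\beta$.

Lemma 8 gives $\ell(X)\le\max(1,\theta)$. For the opposite bound, let $0<c<\lambda$. Apply Lemma 9 to all $j\ge3$, with $\delta=1/4$ and $y_j=2\Lambda_j(c)$. Condition (15) holds because
$$
(1+\delta)y_je^jp(j+d)\le\tfrac58\Lambda_j(c).
$$
Here $U(\tau_j)=e^j(\log j)^c$, so $D(\tau_j)\le d-c\log\log j$ infinitely often. Hence $\ell(X)\ge\lambda$.

Now suppose that $T$ and $Y$ are independent. Lemma 6(ii) with $c=1$ gives $b(X)=1$, and Lemma 7(ii) with large $x_0$ gives $\ell(X)\ge\theta$. If $\theta\le1$, then also $\ell(X)\ge\lambda=1$ by Lemma 2(ii). This proves the last assertion of the theorem.

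**Step 2: the construction.** The class $\mathcal X(G,F)$ is nonempty: take $\xi\equiv Y$ with $Y$ independent of $T$. If $\theta\le1$, the rectangle is a single point and we are done. So assume $\theta>1$, and fix $b\in[\beta,1]$ and $\ell\in[\lambda,\theta]$.

We first choose a measurable function $\psi:[1,\infty)\to(0,1/2]$ such that
$$
\mathbf E[\psi(W)f_c(W)]\ \text{ is finite for }c>\ell\text{ and infinite for }0<c<\ell.\tag{16}
$$
If $\ell=\theta$, take $\psi=1/2$. If $\ell<\theta$, let $\psi=\frac12\min(1,2^{k\ell}/M_k)$ on $I_k$, with $\psi=1/2$ when $M_k=0$. The expectation in (16) is then comparable to
$$
\sum_k2^{-kc}\min(M_k,2^{k\ell}).
$$
We have $M_k\ge2^{k\ell}$ for infinitely many $k$, since otherwise $\theta\le\ell$. This proves (16).

Let $e_0,e_1,\chi$ be independent, where $e_0$ is standard exponential, $\chi$ is uniform on $(0,1)$, and
$$
\mathbf P(e_1>x)=e^{-x}(1+x)^{b-1},\qquad x\ge0.
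$$
Put $T=\inf\{t:G(t)\ge1-e^{-e_0}\}$. Then $T$ has law $G$, and
$$
T\le t\iff e^{-e_0}\ge1-G(t).\tag{17}
$$
Call the cycle *quiet* if $\chi\le\psi(W)$, and *active* otherwise. In a quiet cycle set $\xi\equiv-\chi$. In an active cycle set
$$
\xi(s)=\begin{cases}\log U(s),&0\le s<T/2,\\ \max(e_0,e_1),&T/2\le s<T.\end{cases}
$$
For $s<T$, relations (17) and (9) give $e^{-e_0}<1-G(s)\le1/U(s)$. Hence an active cycle satisfies
$$
\xi(s)\ge\log U(s)\quad(0\le s<T),\qquad Y=\max(e_0,e_1)\ge\log W.\tag{18}
$$
The law of $Y$ is continuous. Up to a null set, $\{Y\le0\}$ is the event that the cycle is quiet. Since $\psi\le1/2$, the process is standard with $C_0=2$.

**Step 3: $b(X)=b$.** If $b>0$, then for large $j$,
$$
e^j\,\mathbf P(Y>j+b\log j,\ W\le e^j)\ge\tfrac12e^j\,\mathbf P(W\le e^j)\,\mathbf P(e_1>j+b\log j)\ge\frac1{Cj}.
$$
Lemma 6(ii) gives $b(X)\ge b$. For $b=0$ this inequality is part of Lemma 5.

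Let $c>b$ and $x=j+c\log j$. If $Y(s_{j-1})>x$, the cycle is active and $T<2s_{j-1}$. By (8), this forces $W\le e^j$. Using (17), we get
$$
\begin{aligned}
e^j\,\mathbf P(Y(s_{j-1})>x)&\le e^j\,\mathbf P(e_1>x)+e^j\,\mathbf P(e_0>x,\ T\le s_j)\\
&\le j^{b-1-c}+(j^{-c}-\varepsilon_j)^+.
\end{aligned}
$$
This is summable because $c>b\ge\beta$. Lemma 6(i) gives $b(X)\le b$.

**Step 4: $\ell(X)=\ell$.** We have $\mathbf E[f_c(W);Y\le0]=\mathbf E[\psi(W)f_c(W)]$. So (16), Lemma 7(ii) and the nonnegativity of $\ell(X)$ give $\ell(X)\ge\ell$.

Suppose that $\ell<\infty$, and take $c>c'>\ell$. Use the notation (13) with $q=e$ and $K=a=1$, so that $t_j=\Lambda_j(c)s_j$. By (16) and Lemma 7(i), $\Sigma_j''(0)\to0$ a.s.

For the short cycles, put $Q=T\,\mathbf 1\{T\le s_j\}/(4s_j)$. Then $Q\le1/4$ and $\mathbf EQ\le e^{-j}/4\le p_j/2$. Lemma 3(ii) with $\delta=1/2$ gives, for large $j$,
$$
\mathbf P(\Sigma_j'\ge1/2)\le12e^{-\Lambda_j(c)/8}\le12e^{-\Lambda_j(c')}.
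$$
The second inequality holds because $\Lambda_j(c)\ge(\log j)^{c-c'}\Lambda_j(c')$ by (8). Since $c'>\lambda$, these probabilities are summable.

By (18), every cycle with $k<\nu_j$ and $W_k>e^j$ is quiet. Therefore, a.s. for large $j$,
$$
\sum_{k<\nu_j}(T_k/t_j\wedge1)\le\Sigma_j'+\Sigma_j''(0)<\tfrac34,
$$
and so $S_{\nu_j-1}<3t_j/4$.

The cycle numbered $\nu_j$ is active, and it exceeds level $j$ within time $2s_j$ of its start. This is clear if its length is at most $2s_j$, and follows from (18) otherwise. Since $s_j/t_j\to0$, we conclude that $\bar X(t_j)>j$ for large $j$. By (14), $\ell(X)\le c$. Now let $c\downarrow\ell$.

**Step 5: the prescribed law $F$.** Let $H$ be the continuous distribution function of the maximum $Y$ just constructed, and put
$$
g(x)=\inf\{z:F(z)\ge H(x)\}.
$$
This function is nondecreasing and left-continuous on $\{0<H<1\}$. That set a.s. contains all values of $X$, because $H(0)>0$ and $H(Y)$ is uniform. Thus $g(X)$ has cycle maximum $g(Y)$, whose law is $F$, and running maximum $g(\bar X)$.

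We have $F(g(x)-)\le H(x)\le F(g(x))$. By (1), (11) and the continuity of $R_0$, it follows that $R_0(g(x))=x+O(1)$ as $x\to\infty$. By Lemma 5, the process $g(X)\in\mathcal X(G,F)$ has constants $(b,\ell)$. $\square$

*Proof of Corollary 1.* By Lemma 2(ii), $\theta\le1$ implies $\beta=\lambda=1$. Both equivalences now follow from (5). The first assertion of (iii) follows from Lemma 2(iii).

For $a>1$, take $\mathbf P(T>t)\sim t^{-1}\exp(L_2(t)^a)$. As computed in Example 1, $\log m(t)\sim L_2(t)^a$, $\theta=a$ and $\beta=1$. This proves the strictness in (ii). Taking $Y$ independent of $T$ proves the last assertion of (iii). $\square$

*Proof of Theorem 2.* Pass to the standard process, for which $e^xp(x)\to1$. The second assertion is Lemma 7(ii) with $c=1$ and large $x_0$.

Suppose that $\mathbf Ef_1(W)<\infty$. Lemma 8 shows that the lower limit in (7) is nonnegative.

For the opposite bound, fix $0<\delta<1/2$, let $d$ be as in Lemma 9, and put
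$$
y_j=(1-\delta)e^d\log j,\qquad c=1-\delta^2/2,\qquad \mathcal J=\{j:\varepsilon_j<j^{-c}\}.
$$
By Lemma 2(ii), $\beta=1$, so $\sum_{j\in\mathcal J}j^{-c}=\infty$. The terms in (15) equal $j^{-1+\delta^2+o(1)}$, and hence (15) holds.

By (8) and (10), $U(\tau_j)\sim(1-2\delta)y_je^j$ along $\mathcal J$. Lemma 9 therefore gives, a.s. for infinitely many $j$,
$$
D(\tau_j)+L_3(U(\tau_j))\le-\log\big((1-\delta)(1-2\delta)\big)+o(1).
$$
Let $\delta\downarrow0$. $\square$

## 4 Applications

**Example 1 (Regular tails).** By definition, $\varepsilon_j=s_j\mathbf P(T>s_j)/m(s_j)$. In the first four rows of the table below, $\log s_j\sim j$. Integrating the tail shows that $m(t)$ is asymptotic, respectively, to
$$
L_2(t),\qquad \frac{(\log t)^a}{a},\qquad \frac{e^{L_2(t)^a}\log t}{aL_2(t)^{a-1}},\qquad \frac{(\log t)^{1-a}e^{(\log t)^a}}{a}.
$$
The indices then follow from (4) and Lemma 2.

In the last row, Karamata's theorem gives $\varepsilon_j\to1-\alpha$ and shows that $V$ is regularly varying with index $1/\alpha$. Potter's bounds [6] then give $\Lambda_j(c)=(\log j)^{c/\alpha+o(1)}$, so $\lambda=\alpha$.

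| $\mathbf P(T>t)$ as $t\to\infty$ | $\varepsilon_j\sim$ | Values of $b(X)$ | Values of $\ell(X)$ |
|---|---|---|---|
| $\sim 1/(t\log t)$ | $1/(j\log j)$ | $\{1\}$ | $\{1\}$ |
| $\sim t^{-1}(\log t)^{a-1}$, $a>0$ | $a/j$ | $\{1\}$ | $\{1\}$ |
| $\sim t^{-1}\exp(L_2(t)^a)$, $a>1$ | $a(\log j)^{a-1}/j$ | $\{1\}$ | $[1,a]$ |
| $\sim t^{-1}\exp((\log t)^a)$, $0<a<1$ | $aj^{a-1}$ | $[1-a,1]$ | $[1,\infty]$ |
| regularly varying with index $-\alpha\in(-1,0)$ | $1-\alpha$ | $[0,1]$ | $[\alpha,\infty]$ |

The mean is infinite in every row, and in every row $L_i(U(t))\sim L_i(t)$ for $i=2,3$. The moment condition of Theorem 2 holds in the first row only. In particular, for $\mathbf P(T>t)\sim1/t$ the triple logarithm law holds throughout $\mathcal X(G,F)$, while its sharper form (7) can fail.

**Remark 2.** No moment of $T$ is necessary for the two laws in the form (3). Let $T$ take values $0<t_0<t_1<\cdots$, with
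$$
\mathbf P(T\ge t_k)=a_k,\qquad a_0=1,\qquad a_k=\exp(-e^{2^k})\quad(k\ge1).
$$
Since $U(t_k)\le1/a_k$, for every $c>0$,
$$
\mathbf Ef_c(W)\le C\sum_ka_kf_c(1/a_k)=C\sum_k2^{-kc}<\infty.
$$
Thus $\theta=0$, however fast the points $t_k$ grow.

**Example 2 (Queuing system $GI/G/1$ with rare arrivals).** Let the interarrival times $(\zeta_i)$ and the service times $(\eta_i)$ be independent sequences of positive i.i.d. variables. The waiting times are given by $w_0=0$ and $w_i=(w_{i-1}+\eta_i-\zeta_i)^+$. Let $X(t)$ be the waiting time of the last customer to arrive by time $t$, the initial customer arriving at time $0$.

In contrast to [16, Example 1], we take $\mathbf E\zeta_1=\infty$. We keep Cramér's condition: for some $\gamma>0$,
$$
\mathbf Ee^{\gamma(\eta_1-\zeta_1)}=1,\qquad \mathbf E(\eta_1-\zeta_1)e^{\gamma(\eta_1-\zeta_1)}<\infty.\tag{19}
$$
It holds automatically if the service times are exponential. Let $m_\zeta$, $U_\zeta$ and $\theta_\zeta$ be defined by (2) and (4) with $\zeta_1$ in place of $T$.

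**Corollary 2.** *If $\mathbf E\zeta_1=\infty$ and (19) holds, then*
$$
\liminf_{t\to\infty}\frac{\gamma\bar X(t)-\log U_\zeta(t)}{L_3(U_\zeta(t))}=-\max(1,\theta_\zeta)\quad\text{a.s.}
$$
*If moreover $\theta_\zeta<\infty$, then*
$$
\limsup_{t\to\infty}\frac{\gamma\bar X(t)-\log U_\zeta(t)}{L_2(U_\zeta(t))}=1\quad\text{a.s.}
$$

*Proof.* The cycle length is $T=\zeta_1+\dots+\zeta_\sigma$, where $\sigma=\min\{i\ge1:w_i=0\}$. Since $\mathbf Ee^{\gamma(\eta_1-\zeta_1)/2}<1$, the tail of $\sigma$ decays geometrically, and $\mathbf E\sigma<\infty$.

We first check admissibility by the usual change of measure. Let $\widetilde{\mathbf P}$ be the law under which each step of the walk $\sum_i(\eta_i-\zeta_i)$ is tilted by $e^{\gamma(\eta_i-\zeta_i)}$. The tilted steps have a finite positive mean. Hence $\widetilde{\mathbf P}(\sigma=\infty)>0$, and the overshoots $O_x$ over levels $x\ge0$ are tight under $\widetilde{\mathbf P}$. The identity
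$$
\mathbf P(Y>x)=e^{-\gamma x}\,\widetilde{\mathbf E}\big[e^{-\gamma O_x};\ \text{the walk exceeds }x\text{ before }\sigma\big]
$$
now gives $\mathbf P(Y>x)\asymp e^{-\gamma x}$. So $F$ is admissible with $R_0(x)=\gamma x$.

By Wald's identity, $m_\zeta\le m\le m_\zeta\,\mathbf E\sigma$, and thus $U\asymp U_\zeta$. The ratio $f_c(U_\zeta(t))/t$ is nonincreasing, so $f_c\circ U_\zeta$ is subadditive. A second use of Wald's identity gives
$$
\mathbf Ef_c(W)\le C\,\mathbf E\sigma\;\mathbf Ef_c(U_\zeta(\zeta_1)).
$$
Conversely, on $\{\zeta_1\ge\eta_1\}$ we have $T=\zeta_1$ and $Y=0$. By independence of $\zeta_1$ and $\eta_1$, if $\mathbf Ef_c(U_\zeta(\zeta_1))=\infty$, then $\mathbf E[f_c(W);Y\le0]=\infty$.

It follows that $\theta=\theta_\zeta$, and Lemma 7(ii) gives $\ell(X)\ge\theta_\zeta$. Theorem 1 and Lemma 2(ii) complete the proof. $\square$

In view of the third row of the table, every constant $-a<-1$ occurs in the triple logarithm law for some $GI/M/1$ queue whose iterated logarithm constant is still $1$.

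**Example 3 (A null recurrent birth and death process).** Let $(N(t))_{t\ge0}$ start at $0$. Let it jump from $0$ to $1$ at rate $1$, and from $n\ge1$ to each of $n\pm1$ at rate $n$. The cycles are separated by returns to $0$.

The time needed to reach $0$ from $1$ has tail $1/(1+t)$, so $m(t)\sim\log t$. By the gambler's ruin formula, the maximum of $N$ over a cycle exceeds $n$ with probability $1/(n+1)$. Hence $X=\log(1+N)$ has an admissible cycle maximum with $R_0(x)=x$. Corollary 1(iii) gives the following.

**Corollary 3.** *With $\bar N(t)=\sup_{s<t}N(s)$, a.s.*
$$
\limsup_{t\to\infty}\frac{\log\big(t^{-1}\bar N(t)\log t\big)}{L_2(t)}=1,\qquad
\liminf_{t\to\infty}\frac{\log\big(t^{-1}\bar N(t)\log t\big)}{L_3(t)}=-1.
$$

**Example 4 (Simple random walk).** Let $(B_n)$ be the simple symmetric random walk and $X(t)=\log(1+|B_{\lfloor t\rfloor}|)$. The cycle maximum has the same law as in Example 3, but now $\mathbf P(T>t)\sim Ct^{-1/2}$. The rectangle (5) is $[0,1]\times[1/2,\infty]$.

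Khinchin's law of the iterated logarithm gives $b(X)=0$. Chung's law [7],
$$
\liminf_{n\to\infty}\sqrt{L_2(n)/n}\,\max_{k\le n}|B_k|=\pi/\sqrt8\quad\text{a.s.},
$$
gives $\ell(X)=1/2$. By Theorem 1, the simple random walk therefore minimizes both constants among all regenerative processes with its law of return times and an admissible cycle maximum.

## References

[1] Akbash, K.S., Matsak, I.K.: One improvement of the law of the iterated logarithm for the maximum scheme. Ukr. Math. J. **64**, 1290–1296 (2013)

[2] Akbash, K., Matsak, I.: On asymptotic behavior of almost surely extreme values of independent random variables. arXiv:2503.20487

[3] Anderson, K.K.: Limit theorems for general shock models with infinite mean intershock times. J. Appl. Probab. **24**, 449–456 (1987)

[4] Asmussen, S.: Extreme value theory for queues via cycle maxima. Extremes **1**, 137–168 (1998)

[5] Basrak, B., Špoljarić, D.: On randomly spaced observations and continuous time random walks. arXiv:1507.00191

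[6] Bingham, N.H., Goldie, C.M., Teugels, J.L.: Regular Variation. Cambridge University Press (1987)

[7] Chung, K.L.: On the maximum partial sums of sequences of independent random variables. Trans. Am. Math. Soc. **64**, 205–233 (1948)

[8] Erickson, K.B.: The strong law of large numbers when the mean is undefined. Trans. Am. Math. Soc. **185**, 371–381 (1973)

[9] Feller, W.: A limit theorem for random variables with infinite moments. Am. J. Math. **68**, 257–262 (1946)

[10] Fuk, D.Kh., Nagaev, S.V.: Probability inequalities for sums of independent random variables. Theory Probab. Appl. **16**, 643–660 (1971)

[11] Galatolo, S., Holland, M., Persson, T., Zhang, Y.: Anomalous time-scaling of extreme events in infinite systems and Birkhoff sums of infinite observables. arXiv:1810.10742

[12] Glasserman, P., Kou, S.-G.: Limits of first passage times to rare sets in regenerative processes. Ann. Appl. Probab. **5**, 424–445 (1995)

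[13] Hees, K., Scheffler, H.-P.: Coupled continuous time random maxima. arXiv:1702.00225

[14] Hryniv, O., Menshikov, M.V., Wade, A.R.: Excursions and path functionals for stochastic processes with asymptotically zero drifts. arXiv:1208.0620

[15] Klass, M.J.: The Robbins–Siegmund series criterion for partial maxima. Ann. Probab. **13**, 1369–1370 (1985)

[16] Marynych, A., Matsak, I.: The laws of iterated and triple logarithms for extreme values of regenerative processes. Mod. Stoch. Theory Appl. **7**, 61–78 (2020)

[17] Matsak, I.K.: A limit theorem for extreme values of discrete random variables and its applications. Theory Probab. Math. Stat. **101**, 217–231 (2020)

[18] Robbins, H., Siegmund, D.: On the law of the iterated logarithm for maxima and minima. In: Proc. Sixth Berkeley Symp. Math. Stat. Probab., vol. 3, pp. 51–70 (1972)
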